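\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\DeclareMathOperator*{\Minimize}{Minimize}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal iteration complexity of Block Coordinate Descent on
  locally described nonconvex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Block Coordinate Descent method changes one block of variables per
iteration and never increases the objective function. Birgin and
Mart\'{\i}nez proved that $O(\eps^{-2})$ iterations suffice to reach an
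$\eps$-critical point when the feasible set of each block is described by
different constraints in different regions. We determine the smallest number
of iterations that any method of this kind can guarantee. If the dimension is
fixed, the data are semialgebraic, and the feasible set consists of $q$ pieces
of bounded algebraic complexity, this number is
$\min\{q\eps^{-1/2},q^{1/2}\eps^{-1},\eps^{-2}\}$, up to an arbitrarily small
power of $\eps$. For reaching a point that no single block can improve by more
than $\eta$, it is $\min\{q\eta^{-1/3},\eta^{-1}\}$, up to a logarithm. The
upper bounds need neither convexity nor a constraint qualification. The lower
bounds hold for every descent sequence, however it is computed. We also show
that a multiple of $\eps^{-2}$ iterations may be necessary for a fixed
quadratic function of eight variables. Hence, with general block constraints,
no model of the objective function, of any order, can improve the known bound.
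\end{abstract}

\section{Introduction} \label{introduction}

Block Coordinate Descent (BCD) is attractive when each block of variables is
small enough to be optimized over a complicated set. A typical case is the
shortest tour through a given sequence of nonconvex polygons, in which each
block is a point of the plane~\cite{be,bm}.

Birgin and Mart\'{\i}nez~\cite{bm} analyzed BCD when the feasible set of each
block is covered by finitely many open sets, each one with its own
constraints. They obtained approximate KKT points in $O(\eps^{-2})$
iterations, whatever the number of open sets. They used quadratic models only,
arguing from the upper bounds of~\cite{aabmm} that higher orders do not pay
off. This leaves two questions. Is the exponent~2 a property of their
algorithm, or is it the price of moving one block at a time? What is the cost
of a feasible set that requires many local descriptions?

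Known results do not answer these questions. The lower bounds
of~\cite{cdhs} measure the information needed by an algorithm, in a dimension
that grows as $\eps$ decreases. The same is true of the closest one, due to
Hamaguchi, Marumo, and Takeda~\cite{hmt}, who showed that a multiple of
$\eps^{-2}$ projections onto an unknown convex set may be needed for a known
quadratic function. For semialgebraic data, the Kurdyka--{\L}ojasiewicz
inequality gives convergence of BCD, with rates that depend on the
instance~\cite{abs,xy}, and it leads to bounds of order $\eps^{-1}$ for the
gradient method~\cite{josz}. Finally, it has been known since
Young~\cite{young} that over-relaxation, which is a descent method, gains a
square root on certain convex quadratics.

We answer both questions for semialgebraic problems of fixed dimension. If the
local description splits the feasible set into $q$ pieces, the worst-case
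length of the shortest BCD sequence that reaches an $\eps$-critical point is
\begin{equation} \label{psi}
\Psi(q,\eps) := \min\left\{ \frac{q}{\sqrt{\eps}},\;
\frac{\sqrt{q}}{\eps},\; \frac{1}{\eps^2} \right\},
\end{equation}
up to a factor $O(\eps^{-\nu})$ for every $\nu>0$. So the exponent is $1/2$
for a fixed description, and it rises to $2$ as the description becomes finer.
For approximate fixed points of exact block minimization, with tolerance
$\eta$, the answer is $\min\{q\eta^{-1/3},\eta^{-1}\}$ up to a logarithm.
Moreover, the exponent~2 is attained by a quadratic function, which proves
that high-order models cannot improve the bound of~\cite{bm}.

Our lower bounds hide no information from the method. In this respect they are
continuous analogues of discrete examples in which all improving paths are
long~\cite{kv}, and their mechanism was suggested by the ratchets of
statistical physics~\cite{reimann}. The upper bounds come from showing that,
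outside a few levels of the objective function, the set of reachable points
grows geometrically in volume. The treatment of those levels is in the spirit
of Yomdin's quantitative Sard theorem~\cite{yomdin} and of Mostowski's
Lipschitz triviality~\cite{mostowski}. The resulting algorithms are
conceptual: they use the whole description of the problem, and we count their
iterations, not the work needed to compute them.

Section~\ref{problem} gives the definitions. The methods are described in
Section~\ref{method} and analyzed in Section~\ref{convergence}. Their
subproblems are solved in Section~\ref{subproblems}. Section~\ref{examples}
contains the lower bounds, and Section~\ref{conclusions} discusses what
remains open.\\

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_\infty$ for the maximum norm, and $\nabla_i$ for the part of the
gradient that corresponds to block $i$. The letter $C$ denotes positive
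constants that may change from line to line. Unless otherwise stated, they
depend only on the integers $n$ and $D$ introduced below.

\section{The problem} \label{problem}

Let $x=(\bx_1,\dots,\bx_m)\in\R^n$, with $\bx_i\in\R^{n_i}$. We consider
\begin{equation} \label{theproblem}
\Minimize f(x) \mbox{ subject to } x \in \Omega :=
\Omega_1\times\dots\times\Omega_m,
\end{equation}
together with an initial point $x^0\in\Omega$.

A set has \textit{complexity} at most $D$ if it is a Boolean combination of at
most $D$ sets defined by a polynomial inequality of degree at most $D$. The
complexity of a function is that of its graph. We use the following standard
facts~\cite{bcr,vdd}. First-order formulas of bounded length preserve bounded
complexity. A set-valued map of bounded complexity with nonempty values has a
selection of bounded complexity. A subset of $\R$ of bounded complexity is the
union of a bounded number of points and intervals. A univariate function of
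bounded complexity is $C^1$ outside a bounded number of points and satisfies a
nontrivial polynomial equation of bounded degree.

The first assumption says how the feasible set is described.

\begin{assump} \label{a1}
Each $\Omega_i$ is the union of $q_i$ compact sets $\Omega_{i,j}$ of
complexity at most $D$, and $q_1\cdots q_m\le q$.
\end{assump}

The products $\Omega_{1,j_1}\times\dots\times\Omega_{m,j_m}$ are called
\textit{pieces}. In the setting of~\cite{bm}, $q_i$ is the number of open sets
that cover $\Omega_i$, and $\Omega_{i,j}$ is the part of $\Omega_i$ that lies
in the closure of the $j$th one. Pieces may be nonconvex, singular,
disconnected, or of any dimension.

The three bounds in the second assumption can be enforced by scaling $x$
and~$f$.

\begin{assump} \label{a2}
The function $f:\R^n\to\R$ is $C^1$ and has complexity at most $D$. Its
gradient is $1$-Lipschitz on the convex hull of $\Omega$, the diameter of
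$\Omega$ is at most $1$, and $f(x^0)-\min_\Omega f\le 1$.
\end{assump}

An \textit{iteration} replaces a feasible point by a feasible point that
differs from it in at most one block and has no larger value of $f$. Its
\textit{gain} is the decrease of $f$. A \textit{descent sequence} is a
sequence of iterations. A point $x\in\Omega$ is an \textit{$\eta$-block
minimizer} if no iteration from $x$ gains more than $\eta$. It is
\textit{$\eps$-critical} if
\begin{equation} \label{critical}
\dist\bigl(-\nabla_i f(x),\widehat N_i(\bx_i)\bigr)\le\eps,
\quad i=1,\dots,m,
\end{equation}
where $\widehat N_i(\bx_i)$ is the polar of the tangent cone to $\Omega_i$ at
$\bx_i$.

Nonnegative combinations of gradients of active constraints belong to
$\widehat N_i(\bx_i)$. They fill this cone if every minimizer of a smooth
function on $\Omega_i$ is a KKT point, as assumed in~\cite[Section~5]{bm};
see~\cite[Theorem~6.11]{rw}. In that case, (\ref{critical}) is the criterion
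of~\cite{bm} with exact feasibility and complementarity.

We say that $x$ is \textit{$\eps$-settled} if no iteration from $x$ of length
at most $\eps$ gains more than $\eps^2$. Every $\eps^2$-block minimizer is
$\eps$-settled. The next lemma shows that one cycle leads from such a point to
an approximately critical one.

\begin{lem} \label{settled}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $x$ is
$\eps$-settled. Then $m$ iterations, one for each block and each of length at
most $\eps$, lead from $x$ to a $(3m+2)\eps$-critical point.
\end{lem}

\begin{pro}
For $i=1,\dots,m$ in turn, replace $\bx_i$ by a minimizer $\by_i$ of
$f+(m+1)\|\cdot-\bx_i\|^2$ over the points of $\Omega_i$ within distance
$\eps$ of $\bx_i$. The earlier replacements alter the gain of this one by at
most $(m-1)\eps^2$, so the gain is at most $m\eps^2$. Hence
$\|\by_i-\bx_i\|<\eps$, and $\by_i$ is a local minimizer over $\Omega_i$.
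Thus, just after the replacement,
$-\nabla_i f-2(m+1)(\by_i-\bx_i)\in\widehat N_i(\by_i)$. The later
replacements change $\nabla_i f$ by at most $m\eps$.
\end{pro}

\section{Block Coordinate Descent methods} \label{method}

Both methods are built on the subproblem of reducing $f$ by a prescribed
amount $\rho$ without leaving a given piece. The following lemma says that
this can be done quickly from all but a few levels. It is proved in
Section~\ref{subproblems}.

\begin{lem} \label{key}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. There is an integer
$M=M(n,D)$ with the following property. Let $X$ be a piece, or the
intersection of a piece with a box, of diameter at most $R>0$. Let $\rho>0$
and $K=2+R^2/\rho$. Then there is a union $E(X,\rho)$ of at most $M$ intervals
of length $\rho$ such that, from every $x\in X$ with $f(x)\notin E(X,\rho)$,
some descent sequence in $X$ of at most $C\sqrt K\log K$ iterations reduces
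$f$ by at least $\rho$.
\end{lem}

We set $E(\emptyset,\rho)=\emptyset$. The first algorithm looks for an
$\eta$-block minimizer. It asks for large reductions when the current value is
far from the exceptional levels, and it performs ordinary iterations when it
is very close to them.\\

\noindent
\textbf{Algorithm \ref{method}.1.} Let $\eta\in(0,1/2)$ be given. Define
$\rho_j=2^j\eta^{2/3}$ and set $x\leftarrow x^0$.
\begin{description}
\item[Step 1.] If $x$ is an $\eta$-block minimizer, stop.
\item[Step 2.] Choose a piece $X$ that contains $x$, and let $j\ge0$ be the
  smallest index such that $f(x)\in E(X,\rho_j)$.
\item[Step 3.] If $j=0$, update $x$ by one iteration that gains more than
  $\eta$. Otherwise, update $x$ by the sequence that Lemma~\ref{key} gives for
  $X$ and $\rho_{j-1}$. Go to Step~1.
\end{description}

The index at Step~2 exists because a reduction greater than $1$ is impossible.

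The second algorithm looks for an $\eps$-settled point. It makes the
subproblems cheaper by confining them to small boxes. Each box brings
exceptional levels of its own, which are crossed by a recursive call that
involves only the pieces responsible for them. Given $\eps\in(0,1/2)$ and an
integer $J\ge1$, define
\[
N=\lfloor\eps^{-2/J}\rfloor+1,\qquad w_j=N^j\eps^2,\qquad R_j=(2N)^j\eps,
\qquad j=0,\dots,J.
\]
The union of a family $\cA$ of pieces is denoted by $\cup\cA$.\\

\noindent
\textbf{Algorithm \ref{method}.2.} A level $j\in\{0,\dots,J\}$, a family $\cA$
of pieces, and a point $x\in\cup\cA$ are given.
\begin{description}
\item[Step 1.] If $j\ge1$, go to Step~2. If $x$ is $\eps$-settled, stop the
  whole computation. Otherwise, return the result of an iteration of length at
  most $\eps$ that gains more than~$\eps^2$.
\item[Step 2.] Let $\rho=w_{j-1}$. For $k=0,\dots,N-1$ and $l=1,\dots,2N$,
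  define
  \[
  I_k=\bigl(f(x)-(k+1)\rho,\,f(x)-k\rho\bigr],\qquad
  Q_l=\{y \;|\; \|y-x\|_\infty\le lR_{j-1}\},
  \]
  \[
  \cA_{k,l}=\{X\in\cA \;|\; E(X\cap Q_l,\rho)\cap I_k\ne\emptyset\}.
  \]
  Choose $d\in\{1,\dots,N\}$ that minimizes $\sum_k|\cA_{k,k+d}|$, and set
  $y\leftarrow x$.
\item[Step 3.] If $f(y)\le f(x)-w_j$ or $y\notin\cup\cA$, return $y$.
  Otherwise, let $k$ be such that $f(y)\in I_k$.
\item[Step 4.] If $y\in\cup\cA_{k,k+d}$, replace $y$ by the output of this
  algorithm with level $j-1$, family $\cA_{k,k+d}$, and point $y$.
\item[Step 5.] If $f(y)$ is still in $I_k$ and $y$ belongs to some $X\in\cA$,
  update $y$ by the sequence that Lemma~\ref{key} gives for $X\cap Q_{k+d}$
  and $\rho$. In any case, go to Step~3.
\end{description}

\section{Convergence and complexity} \label{convergence}

We begin with block minimizers.

\begin{teo} \label{teo1}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that
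$\eta\in(0,1/2)$. Then some descent sequence from $x^0$ reaches an
$\eta$-block minimizer in at most
\[
\min\bigl\{C\,q\,\eta^{-1/3}\log(1/\eta),\;\eta^{-1}\bigr\}
\]
iterations.
\end{teo}

\begin{pro}
The bound $\eta^{-1}$ is obtained by repeating iterations that gain more than
$\eta$. For the other one, run Algorithm~\ref{method}.1 and fix a piece $X$.
The executions of Step~3 with this piece and $j=0$ start at values that lie in
$E(X,\rho_0)$ and are more than $\eta$ apart. So there are at most
$M(1+\eta^{-1/3})$ of them. Those with a given $j\ge1$ start at values that
lie in $E(X,\rho_j)$ and are at least $\rho_j/2$ apart, so there are at most
$3M$ of them. They occur only if $\rho_{j-1}\le1$, and then each one takes at
most $C\rho_{j-1}^{-1/2}\log(1/\eta)$ iterations. Since
$\sum_{j\ge0}\rho_j^{-1/2}\le4\eta^{-1/3}$, the result follows by summing over
$j$ and over the pieces.
\end{pro}

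The next lemma shows that Algorithm~\ref{method}.2 is well defined and that
its recursion does not branch too much.

\begin{lem} \label{recursion}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. A call to
Algorithm~\ref{method}.2 either stops at an $\eps$-settled point or returns a
point $y$ with $\|y-x\|_\infty\le R_j$ such that $f(y)\le f(x)-w_j$ or
$y\notin\cup\cA$. If $j\ge1$, the call executes Step~5 at most $N$ times, and
the cardinalities of the families that it passes to level $j-1$ add up to at
most $4M|\cA|$.
\end{lem}

\begin{pro}
The case $j=0$ is clear. Let $j\ge1$ and assume the result for $j-1$. We claim
that, whenever an index $k$ is selected at Step~3,
\begin{equation} \label{invariant}
\|y-x\|_\infty\le(k+d-1)R_{j-1}.
\end{equation}
This is true the first time. If it holds, then $y\in Q_{k+d}$ after Step~4.
Suppose that the conditions of Step~5 are met. Then Step~4 was skipped or
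reduced $f$ by less than $\rho$, and in both cases
$y\notin\cup\cA_{k,k+d}$. Therefore $X\notin\cA_{k,k+d}$, so that
$f(y)\notin E(X\cap Q_{k+d},\rho)$. Thus Lemma~\ref{key} applies, keeps $y$ in
$Q_{k+d}$, and takes $f(y)$ below $I_k$. Whether or not the conditions of
Step~5 are met, the next execution of Step~3 returns or selects a larger $k$.
This proves~(\ref{invariant}), shows that each $k$ is selected at most once,
and gives $\|y-x\|_\infty\le2NR_{j-1}=R_j$.

For fixed $X$ and $l$, the set $E(X\cap Q_l,\rho)$ meets at most $2M$ of the
intervals $I_k$. Hence $\sum_{k,l}|\cA_{k,l}|\le4NM|\cA|$. The $N$ sums
compared at Step~2 involve disjoint sets of pairs $(k,l)$, so the smallest one
is at most $4M|\cA|$.
\end{pro}

We can now prove the upper bound announced in~(\ref{psi}).

\begin{teo} \label{teo2}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, that $\eps\in(0,1/2)$,
and that $\nu>0$. Then some descent sequence from $x^0$ reaches an
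$\eps$-critical point in at most $C\eps^{-\nu}\Psi(q,\eps)$ iterations, where
$C$ depends only on $n$, $D$, and $\nu$.
\end{teo}

\begin{pro}
By Lemma~\ref{settled}, after dividing $\eps$ by $3m+2$, it is enough to reach
an $\eps$-settled point. Take $J=\lceil5/\nu\rceil$ and call
Algorithm~\ref{method}.2 with level $J$, the family of all pieces, and the
point $x^0$. Since $w_J>1$, this call cannot return. By
Lemma~\ref{recursion}, it stops at an $\eps$-settled point. Every call has a
nonempty family, so the same lemma shows that there are at most
$(4M)^{J-j}q\le Cq$ calls at level~$j$.

Fix $j\ge1$ and write $w=w_{j-1}$. At this level, Lemma~\ref{key} is used at
most $\min\{CNq,1/w\}$ times; in particular, we may assume that
$\eps^2\le w\le1$. The sets involved have diameter at most
$\min\{1,2\sqrt nR_j\}$, and $R_j=2^jNw/\eps$. So the number of iterations at
level $j$ is at most
\begin{equation} \label{level}
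CN^2\log(1/\eps)\,\min\{q,w^{-1}\}\,\min\{w^{-1/2},w^{1/2}\eps^{-1}\}.
\end{equation}
Level $0$ contributes at most $\min\{Cq,\eps^{-2}\}$ iterations, which is
bounded by~(\ref{level}) with $w=\eps^2$.

Each minimum in~(\ref{level}) is at most the geometric mean of its arguments,
namely $(q/w)^{1/2}$ for the first and $\eps^{-1/2}$ for the second. Hence
their product is at most $q^{1/2}\eps^{-1}$ and at most $q\eps^{-1/2}$. It is
also at most $w^{-1/2}\eps^{-1}\le\eps^{-2}$. Finally,
$N^2\log(1/\eps)\le C\eps^{-5/J}\le C\eps^{-\nu}$.
\end{pro}

\noindent
\textbf{Remark.} Both theorems apply to the tour problem of~\cite{bm} when the
polygons are disjoint. Polygons are unions of triangles, and the Euclidean
norm can be replaced near the origin by a quadratic without changing the
length of any feasible tour.

\section{Solving subproblems} \label{subproblems}

In this section we prove Lemma~\ref{key}. Besides the facts recalled in
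Section~\ref{problem}, we need two published results.

\begin{description}
\item[Lipschitz selections \textnormal{\cite[Theorem~1.1]{fs}}.] There is
  $\gamma=\gamma(n)\ge1$ with the following property. Assign a nonempty
  compact convex subset of $\R^n$ to each point of a metric space. If this map
  has a $(1/\gamma)$-Lipschitz selection on every set of at most $2^n$ points,
  then it has a $1$-Lipschitz selection on the whole space.
\item[Yomdin--Gromov lemma \textnormal{\cite{burguet,gromov}}.] A compact
  subset of a fixed cube, with bounded complexity and dimension at most $k$,
  is the union of the images of a bounded number of $C^2$ maps of bounded
  complexity, defined on $(0,1)^k$, whose first and second partial derivatives
  are bounded by $1$ in absolute value.
\end{description}

These maps extend to $[0,1]^k$ with Lipschitz derivatives and with values in
the same compact set. We start with an elementary estimate.

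\begin{lem} \label{logder}
Let $g$ be a function of bounded complexity on a bounded interval, and let
$\mu>0$. Then $g$ is differentiable and $|g'|\le\mu|g|$ outside a set of
measure at most $C/\mu$.
\end{lem}

\begin{pro}
Apart from finitely many points, the exceptional set is the union of at most
$C$ open intervals on which $g$ is $C^1$, $g\ne0$, and $|g'|>\mu|g|$. Let $I$
be one of them. We have $\sum_{j=0}^k a_jg^j=0$, where $k\le C$ and the $a_j$
are polynomials of degree at most $k$, not all zero. Discard those that are
zero. The real parts of the roots of the others cut $I$ into at most $(k+1)^2$
intervals. Let $I'$ be the middle third of the longest one, and fix
$s_0\in I'$. On $I'$, each $|a_j|$ is positive and varies by a factor of at
most $2^k$.

At every point of $I'$, the two largest of the numbers $|a_jg^j|$ differ by a
factor of at most $k$. Hence $\log|g|$ is within distance $C$ of one of the
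numbers $(\log|a_i(s_0)|-\log|a_j(s_0)|)/(j-i)$, $i<j$. So the image of $I'$
under $\log|g|$ has measure at most $C$. This image is an interval of length
at least $\mu|I'|$, and therefore $|I|\le C/\mu$.
\end{pro}

Let $\I=[0,1]^n$, and let $P:\I\to\R$ be a $C^1$ function of bounded
complexity. For $\lambda\in\R$, define
$Z_\lambda=\{z\in\I \;|\; |P(z)-\lambda|\le2\}$. We say that $\lambda$ is
\textit{regular} if there is a $1$-Lipschitz map $V:Z_\lambda\to\R^n$ such
that, for all $z\in Z_\lambda$,
\begin{equation} \label{field}
\nabla P(z)^TV(z)\ge18n \quad\mbox{and}\quad
|V_i(z)|\le\min\{z_i,1-z_i\},\; i=1,\dots,n.
\end{equation}
The following lemma bounds the set of levels that are not regular. The bound
does not depend on the size of $P$ or of its derivatives.

\begin{lem} \label{regular}
The levels that are not regular can be covered by $C$ intervals of length~$1$.
\end{lem}

\begin{pro}
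Let $E$ be the set of levels $\lambda$ for which there are points
$z^1,\dots,z^{2^n}\in Z_\lambda$, not necessarily distinct, on which no
$(1/\gamma)$-Lipschitz map satisfies~(\ref{field}). For each $z$, the
conditions~(\ref{field}) define a compact convex set. So, by the selection
theorem, every $\lambda\notin E$ is regular. The set $E$ is bounded and has
bounded complexity. Thus it suffices to bound the length of an open interval
$I\subset E$.

Select such points $z^a(\lambda)$, for $\lambda\in I$, as functions of bounded
complexity. Apply Lemma~\ref{logder} to all the functions
\[
z^a_i(\lambda),\qquad 1-z^a_i(\lambda),\qquad
z^a_i(\lambda)-z^b_i(\lambda),\qquad P(z^a(\lambda))-\lambda,
\]
with $\mu=C_1/|I|$, where the constant $C_1$ is so large that the exceptional
sets cannot cover $I$. At a level that lies in none of them, the derivatives
$\dot z^a$ satisfy
\[
|\dot z^a_i|\le\mu\min\{z^a_i,1-z^a_i\},\qquad
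\|\dot z^a-\dot z^b\|\le\mu\|z^a-z^b\|,\qquad
\nabla P(z^a)^T\dot z^a\ge1-2\mu.
\]
Therefore $V(z^a):=\dot z^a/(\gamma\mu)$ is a well-defined
$(1/\gamma)$-Lipschitz map that satisfies the second condition
in~(\ref{field}). By the choice of the points, it must violate the first one.
Hence $(1-2\mu)/(\gamma\mu)<18n$, that is, $|I|<C_1(18n\gamma+2)$.
\end{pro}

We now show that regular levels can be left quickly. The idea is to integrate
$\nabla P^TV$ over the set of reachable points. The integral is large
by~(\ref{field}), but it would be small if that set were closed under further
steps. So each step must add a definite proportion of new volume.

\begin{lem} \label{volume}
Suppose that $\|\nabla P\|\le K$ and that $\nabla P$ is $K$-Lipschitz on $\I$,
where $K\ge2$. If $z^0\in\I$ and $\lambda=P(z^0)$ is regular, then a point at
which $P\le\lambda-1$ can be reached from $z^0$ in at most
$2+n\sqrt K\log_2(nK)$ steps, each of which stays in $\I$, changes at most one
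coordinate, and does not increase $P$.
\end{lem}

\begin{pro}
Call a step from $z$ to $z'$ \textit{steep} if it stays in $\I$, changes at
most one coordinate, and $P(z')\le P(z)-2\|z'-z\|$. The composition of two
steep steps in the same coordinate is steep. Let
$Y_0=\{z\in\I \;|\; \|z-z^0\|_\infty\le1/(nK)\}$, let $Y_{k,i}$ be the set
reached from $Y_k$ by a steep step in coordinate $i$, and let
$Y_{k+1}=\cup_iY_{k,i}$. These sets are compact and semialgebraic,
$Y_k\subset Y_{k,i}$, and $P\le\lambda+1$ on all of them. Let $v_k$ be the
volume of $Y_k$.

If $P\le\lambda-2$ at some point of $Y_k$, then $k$ steps suffice. Indeed,
take a path of $k$ steep steps from some $\tilde z\in Y_0$ to that point,
translate it by $z^0-\tilde z$, and project its vertices onto $\I$. This
operation acts monotonically on each coordinate and moves no point by more
than $1/K$. So each step becomes null or keeps its direction, and the mean
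slope of $P$ along it changes by at most $1$. The new path starts at $z^0$,
never increases $P$, and ends with $P\le\lambda-1$.

Suppose now that $P>\lambda-2$ on $Y_{k+2}$. Then $Y_{k+2}\subset Z_\lambda$,
and $P$ varies by at most $3$ on this set. We claim that
\begin{equation} \label{pointwise}
|V_i\,\partial_iP|\le6\sqrt K \quad\mbox{on } Y_{k+1}.
\end{equation}
If this fails at $z$, move $z_i$ downhill by $|V_i(z)|/\sqrt K$. The step
stays in $\I$ by~(\ref{field}). Along it, $P$ decreases at a mean rate of at
least $|\partial_iP(z)|-\sqrt K/2\ge|\partial_iP(z)|/2\ge2$. So it is steep
and reduces $P$ by more than $3$, which is a contradiction.

Next we claim that
\begin{equation} \label{integral}
\int_{Y_{k,i}}V_i\,\partial_iP\le6v_{k+1}.
\end{equation}
A line parallel to the $i$th axis meets $Y_{k,i}$ in finitely many points and
closed intervals. Let $[a,b]$ be one of these maximal intervals, and regard
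$P$ and $V_i$ as functions of $z_i$. Then
\[
\int_a^bV_iP'=V_i(b)\bigl(P(b)-P(a)\bigr)-\int_a^bV_i'\bigl(P-P(a)\bigr).
\]
The last integral is at most $3(b-a)$ in absolute value. If $a=0$ or $b=1$,
then $|V_i(b)|\le b-a$ by~(\ref{field}). Otherwise $|P(b)-P(a)|\le2(b-a)$,
because a larger difference would allow a steep step from one endpoint to a
point slightly beyond the other. In both cases the first term on the right is
at most $3(b-a)$. Fubini's theorem gives~(\ref{integral}).

Writing $Y_k=Y_{k,i}\setminus(Y_{k,i}\setminus Y_k)$ and using (\ref{field}),
(\ref{pointwise}), and~(\ref{integral}), we obtain
\[
18n\,v_k\le\sum_{i=1}^n\int_{Y_k}V_i\,\partial_iP
\le6n\,v_{k+1}+6n\sqrt K\,(v_{k+1}-v_k).
\]
It follows that $v_{k+1}\ge(1+K^{-1/2})v_k$. The same argument applies to all
smaller indices, so that $1\ge v_{k+1}\ge2^{(k+1)/\sqrt K}(nK)^{-n}$. Thus
$P>\lambda-2$ on $Y_{k+2}$ is possible only if $k+1\le n\sqrt K\log_2(nK)$.
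\end{pro}

It remains to pass from the cube to an arbitrary piece. A direct
parametrization would multiply the curvature of the constraints by the
gradient of $f$, and this would spoil the dependence on $R$. We avoid this by
parametrizing the linear part of $f$ together with the set.\\

\noindent\textit{Proof of Lemma~\ref{key}:}
Write $X=X_1\times\dots\times X_m$ and fix $\bar x\in X$. Let $L_i$ be the
affine function with gradient $\nabla_if(\bar x)$ whose minimum on $X_i$ is
zero. Then $f(x)=\sum_iL_i(\bx_i)+Q(x)$, where $\nabla Q$ is $1$-Lipschitz and
$\|\nabla Q\|\le R$ on the convex hull of $X$. If $L_i(\bx_i)>K\rho$ for some
$i$, moving $\bx_i$ to a minimizer of $L_i$ on $X_i$ gains more than
$K\rho-R^2\ge\rho$. So we only need to consider points with
$L_i(\bx_i)\le K\rho$ for all $i$.

Apply the Yomdin--Gromov lemma, with parameters in $[0,1]^{n_i}$, to each set
\[
\left\{\left(\frac{\bx_i-\bar{\bx}_i}{R},\frac{L_i(\bx_i)}{K\rho}\right)
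\;\Big|\; \bx_i\in X_i,\; L_i(\bx_i)\le K\rho\right\}
\subset[-1,1]^{n_i+1}.
\]
Choose one of the resulting maps $(\phi_i,\psi_i)$ for each block, and let
$\phi=(\phi_1,\dots,\phi_m)$. There are at most $C$ choices, and the images of
the maps $\bar x+R\phi:\I\to X$ cover all the points under consideration. The
function
\[
P:=\frac{f(\bar x+R\phi)}{\rho}
=K\sum_i\psi_i+\frac{Q(\bar x+R\phi)}{\rho}
\]
has bounded complexity. Since $R^2/\rho\le K$, its gradient is bounded by $CK$
and is $CK$-Lipschitz. By Lemma~\ref{regular}, the numbers $\rho\lambda$ such
that $\lambda$ is not regular for one of these functions can be covered by a
bounded number $M$ of intervals of length $\rho$. Let $E(X,\rho)$ be their
union. If $f(x)\notin E(X,\rho)$, Lemma~\ref{volume} provides the required
sequence, because a step in one coordinate of $\I$ changes only one block.
\hfill$\Box$

\section{Worst-case examples} \label{examples}

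In the examples, the first block moves along a long track and is tied to the
second one by a spring. This alone is not enough. By over-relaxation, a
descent sequence could store in the spring everything that it gains along the
track, and its steps would become longer and longer. We therefore place gates
on the track, controlled by two more blocks, that open only when the spring is
almost at rest. All constants in this section are absolute.

\subsection{The construction}

To fit the track into a bounded region, we use a curve $p:\R\to\R^{d_0}$ that
is affine between consecutive integers and satisfies, for some
$\kappa\in(0,1]$,
\begin{equation} \label{snow}
\kappa\min\{y,\sqrt y\}\le\|p(s+y)-p(s)\|\le\min\{y,\sqrt y\},
\qquad s\in\R,\; y\ge0.
\end{equation}
Such a curve exists. By Assouad's embedding theorem~\cite{assouad}, there are
points $p_j$, $j\in\Z$, in a Euclidean space such that
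$|j-k|^{1/2}\le\|p_j-p_k\|\le C|j-k|^{1/2}$. Up to constants, their linear
interpolant satisfies the upper bound in~(\ref{snow}), and also the lower
bound for $y$ greater than some integer $y_0$. Append two coordinates that go
around a square of side $y_0$ at unit speed, and divide by a constant.

Let $\ell\ge200$ be a large constant, let $\Gamma=300\ell$, and let $S\ge1$ be
an integer. There are two versions of the example: the \textit{folded} one,
with a parameter $\Lambda\ge6$, and the \textit{straight} one, with
$\Lambda=0$. Define $s_j=j(4\ell+\Lambda)$ for $j\in\Z$, and let $d(s)$ be the
distance from $s$ to the nearest $s_j$. The intervals $[s_j-2\ell,s_j+2\ell]$
are called \textit{gates}, and the closed intervals of length $\Lambda$
between them are called \textit{runs}. Let
\begin{gather*}
\alpha(s)=\min\{d(s),2\}-1,\\
A(s)=100\max\{0,\ell-d(s-\ell)\},\qquad
B(s)=100\,\Gamma\max\{0,\ell-d(s+\ell)\}.
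\end{gather*}
Thus $B$ is supported on the first half of each gate and $A$ on the second
half. Let $U$ be the continuous function with $U(0)=0$ whose slope is $4$
where $d(s)<2\ell+3$ and $1/\Lambda$ elsewhere. For $s\ge0$, let $g(s)$ be the
length of the part of $[0,s]$ covered by gates.

In the folded version, let $\theta(s)$ be equal to $(-1)^j$ on the run that
follows $s_j$, and affine on each gate. Let $\xi(s)\in[0,\Lambda]$ be the
integral of $\theta$ over the part of $[0,s]$ covered by runs. The track is
$\pi(s)=(\xi(s),\ell\,p(g(s)/\ell))$, which is $1$-Lipschitz and injective.
The four blocks are $(s,\sigma)$, $(a,\tau)$, $t$, and $b$, where
$\sigma,\tau\in\{-1,1\}$. With $e=(1,0,\dots,0)$, define
\[
u=a-\pi(s)-\sigma\tau e,\qquad T=\frac{2\|u\|^2}{1+\|u\|^2},\qquad
G=\frac{\theta(s)\sigma\tau}{2\Lambda}.
\]
In the straight version, the blocks are the scalars $s$, $a$, $t$, and $b$,
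the track is $\pi(s)=s$, and
\[
u=a-s,\qquad T=\min\{d(a),2\},\qquad G=0.
\]

In both versions, $s\in[0,s_{S+1}]$, $t,b\in[0,1]$, and $a$ ranges over the
smallest box that contains all points within distance $\ell$ of
$\pi([0,s_{S+1}])$. The objective function is
\begin{gather*}
F=H+tT+\alpha(s)(t+b)-G-U(s),\\
\mbox{where}\quad H=\|u\|^2+A(s)(1-b)+B(s)(t+b)+\Gamma(1-t)b.
\end{gather*}
At the initial point, $s=t=b=0$, $u=0$, and the signs, if present, are equal
to $1$. All four terms of $H$ are nonnegative, and
\begin{equation} \label{energy}
|F+U-H|\le5.
\end{equation}
Moreover, $F$ is affine in $t$ and affine in $b$, with
\begin{equation} \label{partials}
\partial_tF=T+\alpha+B-\Gamma b,\qquad
\partial_bF=\alpha-A+B+\Gamma(1-t).
\end{equation}

\subsection{Every descent sequence is slow}

Superscripts denote values at the iterates. The next lemma shows that the
quantity $H$ cannot build up.

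\begin{lem} \label{slow}
If $\ell$ is a sufficiently large constant, every descent sequence for $F$
from the initial point satisfies, for all $k$,
\[
H^k\le25\ell \quad\mbox{and}\quad
|s^{k+1}-s^k|\le(1+1/\kappa)\,\|\pi(s^{k+1})-\pi(s^k)\|\le\ell/4.
\]
\end{lem}

\begin{pro}
We have $H^0=0$. Assume that the bounds hold for the iterates $0,\dots,k$ and
for the steps between them.

We first bound the next step. Suppose that it changes $s$, so that $a$ is
fixed. Let $y=|g(s^{k+1})-g(s^k)|$ and $r=\|\pi(s^{k+1})-\pi(s^k)\|$. The
interval between $s^k$ and $s^{k+1}$ meets at most $1+y/(4\ell)$ runs, and $U$
increases by at most $25$ on each run. So $U$ changes by at most $5y+25$,
and~(\ref{energy}) gives $H^{k+1}\le25\ell+5y+35$. Since
$r\le\|u^k\|+\|u^{k+1}\|+2$, we obtain
\[
\kappa^2\min\{y^2,\ell y\}\le r^2\le151\ell+15y.
\]
The first inequality follows from~(\ref{snow}) in the folded version and from
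$r=y$ in the straight one. If $\ell>166/\kappa^2$, this forces $y<\ell$. Then
at most one run is met, and
$|s^{k+1}-s^k|\le y+r\le(1+1/\kappa)r\le(1+1/\kappa)\sqrt{166\ell}$. This is
at most $\ell/4$ for large $\ell$.

We now bound $H^{k+1}$. Let $j\ge0$ be the smallest integer such that
$s^{k+1}<s_{j+1}+2\ell$. We claim that some iterate $k'\le k$ satisfies
\begin{equation} \label{rest}
|s^{k'}-s_j|\le4/3 \quad\mbox{and}\quad H^{k'}\le150.
\end{equation}
If $j=0$, take $k'=0$. Otherwise $s^k\ge s_j+\ell$. Let $k_2\le k$ be the
first index with $s\ge s_j+\ell$, and let $k_1$ be the last earlier index with
$s\le s_j-\ell$. Steps have length at most $\ell/4$, so $B\ge75\Gamma\ell$ at
$k_1$ and $A\ge75\ell$ at $k_2$. Since $H\le25\ell$, we have
$t+b\le1/(3\Gamma)$ at $k_1$ and $b\ge2/3$ at $k_2$.

Let $k'\in[k_1,k_2)$ be the first index at which the next step increases $t$
or $b$. At $k'$ we still have $t+b\le1/(3\Gamma)$. By~(\ref{partials}),
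$\partial_bF\ge-1-100\ell+\Gamma/2>0$. So it is $t$ that increases, which
requires $\partial_tF\le0$. Therefore, at $k'$,
\[
T+\min\{|s-s_j|,2\}+B\le4/3.
\]
In the folded version this gives $\|u\|^2\le2$. In the straight version,
$|u|\le5\sqrt\ell<\ell$ shows that $d(a)=|a-s_j|$, so that $|u|\le8/3$. In
both cases $H^{k'}\le8+134+1+1$, and~(\ref{rest}) follows.

Finally, $U(s^{k+1})-U(s^{k'})\le4(6\ell+4/3)+25\le24\ell+31$. Since
$F^{k+1}\le F^{k'}$, (\ref{energy}) and~(\ref{rest}) give
$H^{k+1}\le24\ell+191\le25\ell$.
\end{pro}

From now on $\ell$ is fixed. We must also show that a descent sequence cannot
stop early.

\begin{lem} \label{slope}
Consider a point with $H\le25\ell$ and $s<s_{S+1}$. One of the variables $s$,
$a$, $t$, and $b$ has a feasible direction of norm at most $1$ along which the
derivative of $F$ is at most $-1/2$ if $d(s)<2\ell+3$, and at most
$-1/(2\Lambda)$ otherwise.
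\end{lem}

\begin{pro}
The variable $a$ is interior to its box. Consider the joint motion in which
$s$ increases at unit speed and $a$ follows so that $u$ is constant. The
derivative $F'$ along this motion is the sum of a directional derivative in
$s$ and one in $a$, so one of them is at most $F'/2$. The same observation
applies to the joint backward motion. If $d(s)\ge2\ell+3$, then
$F'=-U'\le-1/\Lambda$. Otherwise,
\begin{equation} \label{joint}
F'=(tT-G)'+\alpha'(t+b)+A'(1-b)+B'(t+b)-4,
\end{equation}
where $|(tT-G)'|\le1$ and $|\alpha'|\le1$. Hence $F'\le-1$, except in the
following two cases.

\textit{Case 1: $s\in[s_j-2\ell,s_j-\ell)$ and $t+b>0$.} Here $\alpha=1$ and
$A=0$. If $b>0$, we decrease $b$, since $\partial_bF\ge1$. If $b=0$, we
decrease $t$, since $\partial_tF\ge1$.

\textit{Case 2: $s\in[s_j,s_j+\ell)$ and $b<1$.} Here $B=0$ and
$\alpha-A\le-1$. If $t=1$, then $\partial_bF\le-1$ and we increase $b$. If
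$t<1$ and $b\ge1/2$, then $\partial_tF\le3-\Gamma/2$ and we increase $t$. So
assume that $t<1$ and $b<1/2$. If $s>s_j$, formula~(\ref{joint}) with left
derivatives is at least $-1+50-4$, and we use the backward motion. If $s=s_j$
and $T\le1/2$, then $\partial_tF\le-1/2$ and we increase $t$. If $s=s_j$ and
$T>1/2$, then $\|u\|\ge1/2$. In that case, moving $a$ so as to reduce $\|u\|$
at unit speed does not increase $T$ and gives a derivative of at most $-1$.
\end{pro}

\subsection{The lower bounds}

To obtain problems of the form~(\ref{theproblem}), we turn the piecewise
linear functions of $s$ into coordinates of the first block. In this way, all
the dependence on $S$ passes to the feasible set. Given $h\in(0,1]$, define
\begin{equation} \label{lift}
\begin{gathered}
z=h\pi(s),\quad z_0=h^2(A-U),\quad z_1=h(\alpha+B),\quad
z_2=h(\alpha-A+B+\Gamma),\\
\hat a=ha,\qquad \hat t=ht,\qquad \hat b=hb.
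\end{gathered}
\end{equation}
The straight version gives the result on quadratic functions.

\begin{teo} \label{teo3}
There are a quadratic function $f$ on $\R^4\times\R^2\times\R\times\R$ and a
constant $c>0$ with the following property. For every sufficiently small
$\eps>0$, there are simple polygonal curves $\Omega_1$ and $\Omega_2$, compact
intervals $\Omega_3$ and $\Omega_4$, and $x^0\in\Omega$ with
$f(x^0)-\min_\Omega f\le1$, such that every descent sequence from $x^0$ needs
at least $c\,\eps^{-2}$ iterations to reach an $\eps$-critical point.
\end{teo}

\begin{pro}
Use the straight version and let $\hat T=hT$. Take the blocks
$(z,z_0,z_1,z_2)$, $(\hat a,\hat T)$, $\hat t$, and $\hat b$, which range over
the sets parametrized by $s$, $a$, $t$, and $b$. Then $h^2F$ coincides with
\[
f=(\hat a-z)^2+(\hat T+z_1)\hat t+z_2\hat b-\Gamma\hat t\hat b+z_0,
\]
which depends on neither $h$ nor $S$. The parametrizations have speed at most
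$Ch$. So, by Lemmas~\ref{slow} and~\ref{slope}, at every iterate with
$s\le s_S$ some block has a unit tangent vector along which the derivative of
$f$ is less than $-h/C$. Such an iterate is not $(h/C)$-critical. By
Lemma~\ref{slow}, at least $16S$ iterations are needed to pass $s_S$.
By~(\ref{energy}), $f(x^0)-\min_\Omega f\le C'h^2S$ for a constant $C'$. It
remains to take $h=C\eps$ and $S=\lfloor1/(C'h^2)\rfloor$.
\end{pro}

\noindent
\textbf{Remark.} These problems belong to the class studied in~\cite{bm}. Near
a corner of a polygonal curve, an affine change of variables describes the
curve by $x_1\ge0$, $x_2\ge0$, $x_1x_2\le0$, and $x_k=0$ for $k\ge3$. Every
local minimizer of a smooth function on this set satisfies the KKT
conditions.\\

The folded version shows that Theorems~\ref{teo1} and~\ref{teo2} are sharp, up
to the factors $\log(1/\eta)$ and $\eps^{-\nu}$, for every $q$.

\begin{teo} \label{teo4}
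There are integers $n$ and $D$ and a constant $c>0$ such that the following
holds for all $q\ge1$ and all $\eps,\eta\in(0,c)$.
\begin{description}
\item[(a)] For some problem with four blocks that satisfies
  Assumptions~\ref{a1} and~\ref{a2}, every descent sequence from $x^0$ needs
  at least $c\,\Psi(q,\eps)$ iterations to reach an $\eps$-critical point.
\item[(b)] For some such problem, every descent sequence from $x^0$ needs at
  least $c\min\{q\eta^{-1/3},\eta^{-1}\}$ iterations to reach an $\eta$-block
  minimizer.
\end{description}
\end{teo}

\begin{pro}
Use the folded version with
\begin{equation} \label{ranges}
h\Lambda\le6 \quad\mbox{and}\quad S=\min\{q,\lfloor h^{-2}\rfloor\}.
\end{equation}
Add the coordinate $z_3=h^2\theta(s)/(2\Lambda)$ to~(\ref{lift}), and take the
blocks $(z,z_0,z_1,z_2,z_3,\sigma)$, $(\hat a,\tau)$, $\hat t$, and $\hat b$.
With $\hat u=\hat a-z-h\sigma\tau e$, the function $h^2F$ coincides with
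\[
f=\|\hat u\|^2+\frac{2h\hat t\,\|\hat u\|^2}{h^2+\|\hat u\|^2}
+z_1\hat t+z_2\hat b-\Gamma\hat t\hat b+z_0-z_3\sigma\tau.
\]

We check the assumptions. The set $\Omega_1$ consists of at most $CS$
segments, and each of the other sets consists of one or two boxes. So
Assumption~\ref{a1} holds with $q_1=S$, $q_2=q_3=q_4=1$, and an absolute
constant $D$. By~(\ref{snow}), the diameter of $\Omega$ is at most
$C(1+h\Lambda+h\sqrt S+h^2S)\le C$. By~(\ref{energy}),
$f(x^0)-\min_\Omega f\le Ch^2S\le C$. The second term of $f$ equals
$h^2\Phi(\hat u/h,\hat t/h)$, where $\Phi(u,t)=2t\|u\|^2/(1+\|u\|^2)$ has
bounded first and second derivatives for $t\in[0,1]$. Hence $\nabla f$ is
$C$-Lipschitz on the convex hull of $\Omega$. After scaling $x$ and $f$ by
absolute constants, Assumption~\ref{a2} holds.

By Lemma~\ref{slow}, at least $4S\Lambda/\ell$ iterations are needed to pass
$s_S$. As in the previous proof, there is a constant $C_0$ such that no
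iterate with $s<s_{S+1}$ is $h/(C_0\Lambda)$-critical, and no such iterate
with $d(s)<2\ell+3$ is $(h/C_0)$-critical.

To prove (a), let $\bar\eps=6C_0\eps$, let $h$ be the point of
$[\bar\eps,\sqrt{\bar\eps}]$ closest to $q^{-1/2}$, and let
$\Lambda=6h/\bar\eps$. Then $\Lambda\ge6$, $h\Lambda\le6$, and
$h/(C_0\Lambda)=\eps$. The product $S\Lambda$ is of order $q\eps^{-1/2}$ if
$q\le\bar\eps^{-1}$, of order $q^{1/2}\eps^{-1}$ if
$\bar\eps^{-1}\le q\le\bar\eps^{-2}$, and of order $\eps^{-2}$ otherwise.

To prove (b), we show that, for a large constant $C_1$, no iterate with
$s\le s_S$ is an $\eta$-block minimizer if $\eta\le h^2/(C_1\Lambda)$. Suppose
first that $[s,s+2]$ is contained in a run. If $\sigma\tau=-\theta(s)$,
replace $(a,\tau)$ by $(a+2\theta(s)e,-\tau)$. If $\sigma\tau=\theta(s)$,
replace $(s,\sigma)$ by $(s+2,-\sigma)$. Both moves are feasible and leave
$u$, $\alpha$, $A$, and $B$ unchanged. The first one increases $G$ by
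$1/\Lambda$. The second one decreases $G$ by $1/\Lambda$ and increases $U$ by
at least $2/\Lambda$. In either case $F$ decreases by at least $1/\Lambda$, so
$f$ decreases by more than $\eta$.

If $[s,s+2]$ is not contained in a run, then $d(s)\le2\ell+2$. If the iterate
were an $\eta$-block minimizer, Lemma~\ref{settled} would continue the descent
sequence to a $14\sqrt\eta$-critical point, moving the first block by at most
$\sqrt\eta$. By Lemma~\ref{slow}, $s$ would change by at most
$C\sqrt\eta/h$. For large $C_1$, this change is less than $1$ and
$14\sqrt\eta\le h/C_0$, which contradicts the choice of $C_0$.

Now take $h=(6C_1\eta)^{1/3}$ and $\Lambda=6/h$. Then
$\eta=h^2/(C_1\Lambda)$ and, by~(\ref{ranges}), $S\Lambda$ is of order
$\min\{q\eta^{-1/3},\eta^{-1}\}$.
\end{pro}

\section{Conclusions} \label{conclusions}

With general block constraints, the exponent~2 of~\cite{bm} is the price of
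moving one block at a time without increasing the objective function. In
Theorem~\ref{teo3} the quadratic model is exact, so nothing can be gained from
further derivatives, from global solutions of the subproblems, or from a
better choice of blocks. What does reduce the complexity is a shorter
description of the feasible set, and Theorems~\ref{teo1}, \ref{teo2},
and~\ref{teo4} say by how much. Methods that extrapolate several blocks at
once, or that accept increases of $f$, are outside the scope of the lower
bounds.

The exponent $1/2$ is incompatible with the usual requirement
$f(x^{k+1})\le f(x^k)-\beta\|x^{k+1}-x^k\|^2$ for a fixed $\beta>0$. Indeed,
in the example of Theorem~\ref{teo4}(a) with $q=1$, the iterates must travel a
distance of order $1$ while $f$ decreases by $O(\eps)$. By the Cauchy--Schwarz
inequality, this takes a multiple of $\beta/\eps$ iterations. So a method that
attains the optimal bound must accept long steps with very small gains.

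Several questions remain. We have not removed the factors $\log(1/\eta)$ and
$\eps^{-\nu}$, and our constants may grow very rapidly with $n$ and $D$. We do
not know whether the dependence on $q$ is sharp for tours through planar
polygons. Most importantly for practice, Lemma~\ref{volume} does not provide a
cheap rule for choosing the steps. It would be useful to know whether a rule
based on local information can attain the same bounds.

\begin{thebibliography}{99}

\bibitem{aabmm} V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes, and
  J. M. Mart\'{\i}nez, On complexity and convergence of high-order coordinate
  descent algorithms for smooth nonconvex box-constrained minimization,
  arXiv:2009.01811.

\bibitem{assouad} P. Assouad, Plongements lipschitziens dans $\R^n$,
  \textit{Bulletin de la Soci\'et\'e Math\'ematique de France} 111,
  pp. 429--448, 1983.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent
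  methods for semi-algebraic and tame problems, \textit{Mathematical
  Programming} 137, pp. 91--129, 2013.

\bibitem{be} E. G. Birgin and P. C. R. Ertel, The Traveling Salesman Problem
  with non-convex polygonal neighborhoods: A hybrid Iterated Local
  Search--Block Coordinate Descent approach, arXiv:2611.33376.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, Block Coordinate Descent
  for smooth nonconvex constrained minimization, arXiv:2111.13103.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \textit{Real Algebraic
  Geometry}, Springer, 1998.

\bibitem{burguet} D. Burguet, A proof of Yomdin--Gromov's algebraic lemma,
  \textit{Israel Journal of Mathematics} 168, pp. 291--316, 2008.

\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds
  for finding stationary points I, \textit{Mathematical Programming} 184,
  pp. 71--120, 2020.

\bibitem{vdd} L. van den Dries, \textit{Tame Topology and O-minimal
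  Structures}, Cambridge University Press, 1998.

\bibitem{fs} C. Fefferman and P. Shvartsman, Sharp finiteness principles for
  Lipschitz selections, \textit{Geometric and Functional Analysis} 28,
  pp. 1641--1705, 2018.

\bibitem{gromov} M. Gromov, Entropy, homology and semialgebraic geometry,
  \textit{Ast\'erisque} 145--146, pp. 225--240, 1987.

\bibitem{hmt} H. Hamaguchi, N. Marumo, and A. Takeda, The $\Omega(\eps^{-2})$
  complexity barrier for nonconvex constrained optimization despite
  higher-order smoothness, arXiv:2612.32206.

\bibitem{josz} C. Josz, Global convergence of the gradient method for
  functions definable in o-minimal structures, \textit{Mathematical
  Programming} 202, pp. 355--383, 2023.

\bibitem{kv} A. Kaznatcheev and W. Volgering, All ascents exponential from
  valued constraint graphs of pathwidth three, arXiv:2601.16156.

\bibitem{mostowski} T. Mostowski, Lipschitz equisingularity,
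  \textit{Dissertationes Mathematicae} 243, 1985.

\bibitem{reimann} P. Reimann, Brownian motors: noisy transport far from
  equilibrium, \textit{Physics Reports} 361, pp. 57--265, 2002.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \textit{Variational
  Analysis}, Springer, 1998.

\bibitem{xy} Y. Xu and W. Yin, A block coordinate descent method for
  regularized multiconvex optimization with applications to nonnegative tensor
  factorization and completion, \textit{SIAM Journal on Imaging Sciences} 6,
  pp. 1758--1789, 2013.

\bibitem{yomdin} Y. Yomdin, The geometry of critical and near-critical values
  of differentiable mappings, \textit{Mathematische Annalen} 264,
  pp. 495--515, 1983.

\bibitem{young} D. Young, Iterative methods for solving partial difference
  equations of elliptic type, \textit{Transactions of the American
  Mathematical Society} 76, pp. 92--111, 1954.

\end{thebibliography}

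\end{document}
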